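# A Short Proof of the Exponential Family Classification of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger and Meek classified graphical models as linear, curved and stratified exponential families. The difficult part of their result concerns models with hidden variables. It rests on the Tarski-Seidenberg theorem and on the stratification theorem for semi-algebraic sets. We give a proof that uses neither. Instead of describing a model by polynomial inequalities, we show only that its boundary in every irreducible variety satisfies a nontrivial polynomial equation. This property is preserved by projections, as one sees by following the simple roots of a single polynomial, and it suffices to construct a stratification. Short proofs of the linear and curved parts are included.

## 1 Introduction

The distributions in a graphical model can usually be identified with a set of natural parameters of an exponential family, and the shape of this set matters for inference. For example, the Bayesian Information Criterion was justified for flat sets by Schwarz (1978) and for smooth manifolds by Haughton (1988). Geiger and Meek (1998) determined which shapes occur. Their classification has three parts.

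1. Undirected models with all variables observed are linear exponential families (LEFs).
2. Bayesian networks, including those with explicit local constraints, and chain graph models are curved exponential families (CEFs) when all variables are observed.
3. Graphical models with hidden variables, and models defined by independence constraints, are stratified exponential families (SEFs).

The first two parts are elementary. We prove them in Sections 2 and 3 by standard means, and we include the case of chain graphs, which Geiger and Meek state without proof.

The third part is where the work lies. Geiger and Meek use the Tarski-Seidenberg theorem to show that a parametrically defined model is semi-algebraic, and then quote the theorem that semi-algebraic sets can be stratified. The later treatments by Geiger, Heckerman, King and Meek (2001) and by Drton and Sullivant (2007) also rely on Tarski-Seidenberg. Our contribution, in Section 4, is a direct argument that replaces both theorems. It assumes the implicit function theorem, elementary field theory, and the notions of irreducible component and dimension of a variety. It applies to every image of a semi-algebraic set under a semi-algebraic map, in any smooth coordinates, and so has the full generality of the original argument.

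Finally, in Section 5, we compare the proofs and examine models that mix discrete and continuous variables. For some of these, Geiger and Meek assert a polynomial description that we could not confirm. We prove that these models are SEFs without that assertion. For this supplement alone we quote deep results and claim no simplification.

## 2 Linear Exponential Families

In this section we fix one set of coordinates for multinomial, Gaussian and Conditional Gaussian (CG) distributions. We then show that undirected models are obtained by setting some of these coordinates to zero.

### 2.1 Natural parameters

Let $x$ be a finite vector of variables, each either continuous or discrete with states $0,1,\ldots,|x_v|-1$. A *monomial* is a nonconstant product of indicators $[x_v=a]$, $a\neq0$, of distinct discrete variables, and of at most two continuous variables, which may coincide. Let $t(x)\in R^k$ list the monomials. The *CG family* consists of the densities

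$$p(x|\eta)=e^{\langle\eta,t(x)\rangle-\psi(\eta)},\qquad \eta\in N. \tag{1}$$

Here $N\subseteq R^k$ is the open set on which the quadratic part of the exponent is negative definite in every discrete state. These are exactly the densities whose logarithm, in each discrete state, is a polynomial of degree at most two. The positive multinomial and the non-singular Gaussian families are the cases with only one type of variable.

A *linear exponential family* is a family of the form (1), for any statistic $t$, in which $\eta$ ranges over all values that can be normalized and these values form an open set. We identify a subfamily with its set $N_0\subseteq N$ of natural parameters.

The monomials are linearly independent functions. Hence the coefficients of a linear combination of monomials are linear functions of its values at finitely many fixed points. Since

$$\log p(x|\eta)-\log p(0|\eta)=\langle\eta,t(x)\rangle, \tag{2}$$

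the parameter $\eta$ is a smooth function of finitely many values of the density.

### 2.2 Undirected graphical models

The model of an undirected graph consists of the CG distributions in which any two non-adjacent variables are independent given all the others.

**Theorem 1** *Every multinomial, Gaussian or CG undirected graphical model is an LEF.*

**Proof:** The variables $x_u$ and $x_v$ are independent given the others exactly when $\log p$ is the sum of a function free of $x_u$ and a function free of $x_v$. This holds if no monomial in $\log p$ involves both variables.

Conversely, let $\Delta_v$ subtract from a function its value at $x_v=0$. The operator $\Delta_u\Delta_v$ annihilates every such sum. It also fixes the monomials that involve both variables and annihilates the rest. So these monomials have coefficient zero.

The model is therefore the intersection of $N$ with a coordinate subspace, which is the LEF generated by the remaining monomials. □

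We note that this differencing argument is that of Besag (1974), and that the CG case is due to Lauritzen and Wermuth (1989).

## 3 Curved Exponential Families

In this section we show that Bayesian networks and chain graph models are manifolds. In both cases the reason is that the parameters can be recovered smoothly from the distribution.

### 3.1 Manifolds

A map between subsets of Euclidean spaces is *smooth* if it extends locally to a $C^\infty$ map on an open set. It is a *diffeomorphism* if it also has a smooth inverse. An *$n$-manifold* is a set, not necessarily connected, that is locally diffeomorphic to $R^n$. A subfamily is a *curved exponential family* of dimension $n$ if $N_0$ is an $n$-manifold.

**Proposition 1** *Let $\Theta\subseteq R^n$ be open, and let $\phi:\Theta\to N$ and $\rho:N\to R^n$ be smooth maps with $\rho(\phi(\theta))=\theta$. Then $\phi(\Theta)$ is an $n$-manifold.*

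**Proof:** The restriction of $\rho$ to $\phi(\Theta)$ is a smooth inverse of $\phi$. □

### 3.2 Multinomial Bayesian networks

Consider a directed acyclic graph on discrete variables, and let $pa_i$ denote the parents of $x_i$. In a network with *explicit local constraints*, $k_i$ of the states of $pa_i$ are chosen as *reference states*. The parameter $\theta$ lists the probabilities $P(x_i=a\mid pa_i=b)$ with $a\ne0$ and $b$ a reference state. It has $n=\sum_i(|x_i|-1)k_i$ entries.

All other entries of the conditional probability tables are prescribed smooth functions of $\theta$, which ranges over an open set $\Theta$ where the tables are positive. The distribution $p_\theta$ is the product of the tables. Noisy-or and decision tree models have this form. An ordinary multinomial network is the case in which every state is a reference state.

**Theorem 2** *A Bayesian network with explicit local constraints and $n$ parameters is a CEF of dimension $n$.*

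**Proof:** By (2), the natural parameter $\phi(\theta)$ of $p_\theta$ is smooth in $\theta$. For $\eta\in N$, let $\rho(\eta)$ list the conditional probabilities at the reference states, computed from $p(\cdot|\eta)$. These are ratios of positive smooth functions. Summing out the variables, children before parents, shows that the tables are the conditional distributions of $p_\theta$. Thus $\rho(\phi(\theta))=\theta$, and Proposition 1 applies. □

### 3.3 Chain graphs and Gaussian networks

We use the chain graph models of Lauritzen and Wermuth (1989). For a chain component $\tau$ with parents $pa$, consider the monomials in $(x_\tau,x_{pa})$ that involve some variable of $\tau$. Let $t_\tau$ list those in which any two distinct variables are adjacent or are both parents. The model consists of the products

$$p_\theta(x)=\prod_\tau p_\theta(x_\tau|x_{pa}),\qquad p_\theta(x_\tau|x_{pa})=e^{\langle\theta_\tau,t_\tau(x)\rangle-\psi_\tau(\theta_\tau,x_{pa})}. \tag{3}$$

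The parameter ranges over the open set $\Theta\subseteq R^n$ on which each exponent has a negative definite quadratic part in the continuous variables of $\tau$.

As is usual for CG networks, a component that contains a discrete variable has only discrete parents. Section 5.1 explains the reason for this convention. When each component is a single variable, (3) is a multinomial, Gaussian or CG Bayesian network.

**Theorem 3** *The model (3) is a CEF of dimension $n$.*

**Proof:** Each $\psi_\tau$ is smooth in $\theta_\tau$. If $\tau$ has continuous parents, then $\psi_\tau$ is the logarithm of a single Gaussian integral, and so has degree at most two in those parents. Hence $p_\theta$ is a CG density. By (2), its natural parameter $\phi(\theta)$ is smooth.

For any $\eta\in N$ and any fixed $x$, the quantity

$$\log p(x_\tau|x_{pa},\eta)-\log p(0|x_{pa},\eta)$$

is smooth in $\eta$. At $\eta=\phi(\theta)$ it equals $\langle\theta_\tau,t_\tau(x)\rangle$. A fixed linear map applied to finitely many of these quantities therefore returns $\theta_\tau$. This defines the map $\rho$ required by Proposition 1. □

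## 4 Tame Sets and Stratified Exponential Families

In this section we define a class of sets by a condition on their boundaries. We show that the class is closed under projection and that its members can be stratified. We then apply these two facts to graphical models.

### 4.1 Varieties

A *variety* is the common zero set in $R^m$ of a family of real polynomials. We write $R[V]$ for the ring of polynomial functions on a variety $V$, and call $V$ *irreducible* if this ring is an integral domain. The *dimension* of a variety is the largest number of coordinates that are algebraically independent on it, with $\dim\emptyset=-1$.

We use the following textbook facts, which hold over any infinite field (Cox, Little and O'Shea, 1996, Chapters 4 and 9).

- A variety is a finite union of irreducible components, and its dimension is the largest of theirs.
- The dimension of an irreducible $V$ is the transcendence degree of the fraction field of $R[V]$. Every proper subvariety of $V$ has smaller dimension.

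All topological terms below refer to the Euclidean topology. The next lemma is classical (Whitney, 1957), and we include a standard proof.

**Lemma 1** *Let $d\geq0$. A variety $Z$ of dimension at most $d$ has a subvariety $Z'$ of dimension less than $d$ such that $Z\setminus Z'$ is a $d$-manifold or is empty.*

**Proof:** We put into $Z'$ the components of dimension less than $d$ and the intersections of distinct components. It remains to treat one irreducible $V$ of dimension $d$.

By the primitive element theorem, the fraction field $K$ of $R[V]$ is generated by a transcendence basis $u_1,\ldots,u_d$ and one more element $z$. The relations among these generators are the multiples of one irreducible polynomial $P$, and $P_z=\partial P/\partial z$ is nonzero in $K$. Write $(u,z)=\alpha(x)$ and $x=\beta(u,z)$, where $\alpha$ and $\beta$ are rational maps whose common denominators $a$ and $b$ are nonzero in $K$.

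These identities remain true at points where the denominators do not vanish. So $\alpha$ and $\beta$ are inverse diffeomorphisms between

$$\{x\in V: a(x)\ne0,\ (bP_z)(\alpha(x))\neq0\}\quad\text{and}\quad\{P=0,\ bP_z\ne0,\ a\circ\beta\ne0\}\subseteq R^{d+1}.$$

The first set is $V$ minus a proper subvariety. The second is a $d$-manifold by the implicit function theorem. □

### 4.2 Tame sets

Let $1_E$ be the indicator function of a set $E\subseteq R^m$. For a variety $V\subseteq R^m$, let $\partial_VE$ be the boundary of $E\cap V$ in $V$. Thus a point of $V$ lies outside $\partial_VE$ exactly when $1_E$ is constant on a neighborhood of that point in $V$.

We call $E$ *tame* if, for every irreducible variety $V$, some nonzero element of $R[V]$ vanishes on $\partial_VE$. Recall that a set is *semi-algebraic* if it is a finite Boolean combination of sets $\{f>0\}$ with $f$ a polynomial.

**Lemma 2**

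*(a) Finite Boolean combinations of tame sets are tame. Semi-algebraic sets are tame.*

*(b) The preimage of a tame set under a polynomial map is tame.*

*(c) If $E$ is tame and $Z$ is a variety of dimension at most $d$, where $d\geq0$, then $\partial_ZE$ lies in a subvariety of $Z$ of dimension less than $d$.*

**Proof:** (a) Complementation does not change the boundary. For a union, multiply the two polynomials. For $E=\{f>0\}$, use $f$ itself, unless $f$ vanishes on $V$, in which case $\partial_VE$ is empty.

(b) Let $f$ be the map, let $W$ be irreducible, and let $V$ be the smallest variety containing $f(W)$. Then $q\mapsto q\circ f$ embeds $R[V]$ in $R[W]$, so $V$ is irreducible. If $q$ vanishes on $\partial_VE$, then by continuity $q\circ f$ vanishes on $\partial_Wf^{-1}(E)$.

(c) The set $\partial_ZE$ is contained in the union of the sets $\partial_VE$ over the components $V$ of $Z$. Each of these lies in a proper subvariety of $V$. □

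The following theorem is the main step.

**Theorem 4** *If $E\subseteq R^m\times R$ is tame, then so is its projection $\pi(E)\subseteq R^m$.*

**Proof:** Let $V\subseteq R^m$ be irreducible of dimension $d$, and let $K$ be the fraction field of $R[V]$. The variety $V\times R$ has the ring $R[V][z]$, so it is irreducible of dimension $d+1$. Choose a nonzero $g(y,z)\in R[V][z]$ that vanishes on $\partial_{V\times R}E$.

We may take $g$ to be square-free in $K[z]$. Indeed, let $h\in R[V][z]$ be its square-free part with denominators cleared. Then $g$ divides $ch^e$ in $R[V][z]$ for some $e\geq1$ and some nonzero $c\in R[V]$, so $ch$ can replace $g$.

We now choose three nonzero elements of $R[V]$.

- Let $\ell$ be the leading coefficient of $g$.
- Since $g$ and $g_z$ are coprime in $K[z]$, there is a nonzero $D\in R[V]$ of the form $Ag+Bg_z$ with $A,B\in R[V][z]$.
- The zero set $Z$ of $g$ in $V\times R$ has dimension at most $d$. By Lemma 2(c), $\partial_ZE$ lies in a variety of dimension less than $d$. Take $d$ coordinates of $y$ that are algebraically independent on $V$. They are dependent on that variety. This gives a nonzero $q\in R[V]$ with $q(y)=0$ for all $(y,z)\in\partial_ZE$.

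We claim that $\ell Dq$ vanishes on $\partial_V\pi(E)$. Let $y_0\in V$ be a point where it does not vanish. We must show that $1_{\pi(E)}$ is constant near $y_0$ in $V$.

Since $D(y_0)\ne0$, the roots of $g(y_0,\cdot)$ are simple. By the implicit function theorem, each real root has a unique nearby continuation for $y$ near $y_0$. Since $\ell(y_0)\neq0$, the roots of $g(y,\cdot)$ stay bounded, so by compactness no other real roots appear. Thus, for $y\in V$ near $y_0$, the real roots are continuous functions $r_1(y)<\cdots<r_s(y)$.

They cut the line $\{y\}\times R$ into $s$ points and $s+1$ open intervals. Each interval is connected and misses $\partial_{V\times R}E$, so $1_E$ is constant on it. Hence $y\in\pi(E)$ if and only if $(y,\sigma(y))\in E$ for one of the continuous functions

$$\sigma=r_i,\qquad (r_i+r_{i+1})/2,\qquad r_1-1,\qquad r_s+1.$$

If $s=0$, we use the single function $\sigma=0$.

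Each of the finitely many functions $y\mapsto1_E(y,\sigma(y))$ is constant near $y_0$. If $\sigma$ is not a root, this is because $g(y_0,\sigma(y_0))\neq0$, so that $(y_0,\sigma(y_0))\notin\partial_{V\times R}E$. If $\sigma$ is a root, then $(y,\sigma(y))$ stays in $Z$, and $(y_0,\sigma(y_0))\notin\partial_ZE$ because $q(y_0)\ne0$. This proves the claim. □

For example, let $E=\{(y,z):z^2=y,\ z>1\}$ and $V=R$. We can take $g=z^2-y$, $\ell=1$ and $D=y$. The boundary of $E$ in the parabola $Z$ is the point $(1,1)$, so we can take $q=y-1$. The polynomial $y(y-1)$ does vanish on the boundary of $\pi(E)=(1,\infty)$.

**Corollary 1** *The closure of a tame set is tame.*

**Proof:** A point $y$ lies outside $\overline E$ exactly when there is an $\epsilon>0$ for which there is no $x\in E$ with $|x-y|^2<\epsilon$. The set $\{(y,\epsilon,x):x\in E,\ |x-y|^2<\epsilon\}$ is tame by Lemma 2. We obtain $\overline E$ from it by projections, complements and an intersection with $\{\epsilon>0\}$. □

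We note that cutting a cylinder along root functions and testing sample points is the idea behind cylindrical decomposition (Łojasiewicz, 1965; Collins, 1975). Working generically over one irreducible variety at a time follows the usual proof of Chevalley's theorem on constructible sets. Controlling a projection by enclosing its boundary in a small set is also the strategy of Wilkie (1999) in a more general setting. We have not seen the combination above in the literature.

### 4.3 Stratifications

A *stratification* of a set is a finite partition into manifolds, called *strata*, with the following *frontier condition*. Whenever $A\neq B$ are strata and $B$ meets $\overline A$, we have $B\subseteq\overline A$ and $\dim B<\dim A$. We construct one by the classical descent on dimension used by Whitney and Łojasiewicz.

**Theorem 5** *Every tame set $E\subseteq R^m$ has a stratification.*

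**Proof:** We construct varieties $R^m=Z_m\supseteq\cdots\supseteq Z_{-1}=\emptyset$ with $\dim Z_d\le d$. At the same time we partition each $E\cap(Z_d\setminus Z_{d-1})$ into finitely many tame $d$-manifolds.

Suppose that $Z_d$ and the strata of dimension greater than $d$ have been chosen. Let $\mathcal F$ consist of $E$ and the closures of those strata. By Corollary 1, this is a finite family of tame sets. By Lemmas 1 and 2(c), there is a subvariety $Z_{d-1}\subseteq Z_d$ of dimension less than $d$ such that

- $M=Z_d\setminus Z_{d-1}$ is a $d$-manifold or is empty, and
- $1_F$ is locally constant on $M$ for every $F\in\mathcal F$.

Put two points of $E\cap M$ in the same stratum if they belong to the same members of $\mathcal F$. This gives finitely many strata, each tame by Lemma 2(a). Each is open and closed in $M$, and in particular is a $d$-manifold.

Now let $A\neq B$ be strata such that $B$ meets $\overline A$, and let $d=\dim A$. Since $Z_d$ is closed and $A$ is closed in $Z_d\setminus Z_{d-1}$, we have $\overline A\setminus A\subseteq Z_{d-1}$. So $B$ meets $Z_{d-1}$, which forces $\dim B<d$. Then $\overline A$ belonged to $\mathcal F$ when $B$ was formed, and therefore $B\subseteq\overline A$. □

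### 4.4 Stratified exponential families

A subfamily is a *stratified exponential family* if $N_0$ has a stratification. A map is *semi-algebraic* if its graph is.

**Theorem 6** *Let $\gamma$ be a diffeomorphism from $N$ onto an open subset of $R^k$. If $\gamma(N_0)$ is the image of a semi-algebraic set under a semi-algebraic map, then $N_0$ is an SEF.*

**Proof:** The image is a projection of the graph of the map. It is tame by Lemma 2(a) and Theorem 4, and it has a stratification by Theorem 5. The map $\gamma^{-1}$ preserves manifolds, dimensions and relative closures, so it carries this stratification to one of $N_0$. □

For graphical models we let $\gamma$ give the *moment coordinates*. These are the probabilities $w_i$ of the joint discrete states, with one omitted, together with the mean $\mu_i$ and covariance $\Sigma_i$ of the continuous variables in each state. Completing the square in (1) shows that $\gamma$ is smooth, and (2) shows that its inverse is smooth. The set $\gamma(N)$ is open and semi-algebraic, since it is defined by the positivity of the $w_i$ and of the principal minors of the $\Sigma_i$.

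A model *with hidden variables* is the set of marginals of a model on the observable variables. We assume that these marginals are CG, so that the model is a subfamily of the exponential family (1) on the observable variables. This is automatic for multinomial and Gaussian models.

**Theorem 7** *The following models are SEFs, with or without hidden variables.*

*(a) Multinomial and Gaussian models defined by any set of conditional independence statements. These include undirected, directed, chain graph, AMP chain graph and reciprocal graph models.*

*(b) Multinomial, Gaussian and CG Bayesian networks, including those with polynomial local constraints such as noisy-or gates and decision trees.*

**Proof:** In case (a), independence of $x_A$ and $x_B$ given $x_C$ is a system of polynomial equations in the moment coordinates. For multinomial distributions these are

$$p(x_A,x_B,x_C)\,p(x_C)=p(x_A,x_C)\,p(x_B,x_C).$$

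For Gaussian distributions they are $\det\Sigma_{\{u\}\cup C,\{v\}\cup C}=0$ for $u\in A$ and $v\in B$. So the joint model is a semi-algebraic set.

In case (b), the table entries, intercepts, regression coefficients and conditional variances range over a semi-algebraic set. Each $w_i$ is a product of table entries. In state $i$, let $c_i$ be the vector of intercepts, $L_i$ the strictly triangular matrix of regression coefficients, and $\Omega_i$ the diagonal matrix of conditional variances. Then

$$\mu_i=(I-L_i)^{-1}c_i,\qquad\Sigma_i=(I-L_i)^{-1}\Omega_i(I-L_i)^{-T}.$$

These are polynomials in the parameters because $L_i$ is nilpotent.

Hiding variables amounts to summing $w_i$, $w_i\mu_i$ and $w_i(\Sigma_i+\mu_i\mu_i^T)$ over the hidden discrete states and deleting the hidden continuous coordinates. The observable moment coordinates are therefore rational functions of the joint ones, with positive denominators.

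In every case, then, $\gamma(N_0)$ is the image of a semi-algebraic set under a rational map defined on that set. Clearing denominators shows that the graph of this map is semi-algebraic, and Theorem 6 applies. □

## 5 Discussion

In this section we complete the classification for mixed variables, and then compare the argument of Section 4 with earlier ones.

### 5.1 Models with mixed variables

We adopted two conventions for mixed models: discrete variables have no continuous parents in Section 3.3, and observable marginals are CG in Section 4.4. Without them a model need not lie in any exponential family, so the classification would not apply to it.

Indeed, the functions $\log(1+e^{ay})$, $a>0$, occur in the log densities for a logistic child of a Gaussian variable. They also occur for a mixture of two Gaussians. The derivative of such a function has its poles nearest the origin at $\pm\sqrt{-1}\,\pi/a$, so these functions are linearly independent modulo polynomials. The log densities of an exponential family span a space of finite dimension.

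Geiger and Meek also assert that other CG models have polynomial descriptions. Whenever this is so, Theorem 6 applies. However, neither of the usual coordinate systems makes all independence statements polynomial. Let $I,J$ be binary, let $Y$ be continuous, and let $\lambda$ be the natural parameter of the monomial $IJ$.

- If $Y$ has mean $a(i+j)$ and variance $1$ in state $(i,j)$, then independence of $I$ and $J$ given $Y$ reads $w_{00}w_{11}/(w_{01}w_{10})=e^{a^2}$. This is not semi-algebraic in the moment coordinates.
- If $Y$ has mean $0$ and precision $\kappa_{ij}$, then marginal independence of $I$ and $J$ reads $\kappa_{00}\kappa_{11}/(\kappa_{01}\kappa_{10})=e^{2\lambda}$. This is not semi-algebraic in the natural coordinates.

The conclusion nevertheless holds. Call a set *definable* if it is obtained from polynomial inequalities in the $x_i$ and $e^{x_i}$ by finitely many Boolean operations and projections. Closures of definable sets are definable, by the formula in Corollary 1. We quote two facts that follow from Wilkie (1996) and van den Dries and Miller (1994); see also van den Dries (1998, Chapter 4).

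1. Given finitely many definable subsets of $R^m$, there is a finite partition of $R^m$ into definable manifolds, called cells, such that each given set is a union of cells.
2. The largest dimension of a cell in a nonempty definable set $A$ does not depend on the partition. With this notion of dimension, $\dim(\overline A\setminus A)<\dim A$.

**Proposition 2** *Every CG model defined by independence statements or by (3) is an SEF, with or without hidden variables.*

**Proof:** Marginal densities are finite sums of weighted Gaussian densities, so their graphs as functions of $(\eta,x)$ are definable. Independence, the factorization (3) and marginalization are identities between definable functions. Hence $N_0$ is definable.

Repeat the proof of Theorem 5 with closed definable sets $Z_d$ and definable strata. To choose $Z_{d-1}$, partition $Z_d$ into cells compatible with $\mathcal F$. Let $Z_{d-1}$ be the closure of the union of the cells of dimension less than $d$ and of all sets $\overline C\setminus C$ with $C$ one of the cells in $Z_d$. By fact 2, it has dimension less than $d$. Near each of its points, $Z_d\setminus Z_{d-1}$ coincides with a single $d$-dimensional cell. It thus has the two properties required of $M$, and the rest of the proof is unchanged. □

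### 5.2 Comparison with earlier proofs

The shortest elementary proof of the Tarski-Seidenberg theorem known to us is that of Cohen and Hörmander (Hörmander, 1983, Appendix A; Bochnak, Coste and Roy, 1998, Section 1.4). It reconstructs the table of signs of a list of polynomials from the table for a list of derivatives and remainders. This requires an induction on lists of degrees, with separate cases for vanishing leading coefficients. The textbook proof of the stratification theorem then uses cylindrical decomposition, Thom's lemma and changes of coordinates (Bochnak et al., 1998, Section 9.1). One can shorten this second step by a descent like that of Theorem 5, but Tarski-Seidenberg is still needed there to handle images and closures.

Theorem 4 takes over both of those tasks. Its proof involves one polynomial, only simple roots, and no induction. Degenerate fibers are never examined, because it is enough to enclose them in $\{\ell Dq=0\}$. Signs are never computed, because a stratification does not require inequalities that say on which side of a boundary the model lies.

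What we give up is a procedure for finding those inequalities. The strata do turn out to be semi-algebraic. Each is a union of connected components of some $Z_d\setminus Z_{d-1}$, and such a set has finitely many components, all semi-algebraic (Bochnak et al., 1998, Theorem 2.4.5). The classification does not depend on this fact.
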